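# A Union-Bound Proof of the Greedy Guarantees for Joint Caching and Recommendation with Soft Cache Hits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the soft cache hits model, a user is offered up to $N$ cached contents and accepts each of them independently with a known probability. For equal-size contents and fixed connectivity, Costantini, Spyropoulos, Giannakas and Sermpezis showed that the hit rate under optimal recommendations is submodular in the cache placement. They deduced that a greedy algorithm approximates the joint optimum within $1-1/e$ for one cache and within $1/2$ for a network. We give a simpler, self-contained proof of these results. We attach the user's randomness to the slots of the recommendation list instead of the contents. One union bound then gives the inequality that the greedy analysis needs, for one cache and for a network at once, without order statistics or a formula for marginal gains.**

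## I. Introduction

An edge cache that lacks a requested content may still satisfy the user with a related one. Sermpezis et al. [1] analyzed cache placement with such *soft cache hits* when every cached content can be offered. Costantini et al. [2] limited each offer to $N$ contents and optimized caching and recommendation jointly. Their main result is that the objective, once maximized over the recommendations, is submodular in the placement [2, Theorem 1], so that greedy placement is a $(1-1/e)$-approximation for one cache [2, Theorem 3]. Tsigkari and Spyropoulos [3] use the same decomposition for an objective that is additive in the recommendations.

The difficulty is that maximizing over a second set of variables can destroy submodularity, as is known from two-stage submodular maximization [4]. The proof in [2] therefore follows the best list as the cache grows. It expresses marginal gains through the order statistics of the acceptance probabilities and compares them case by case.

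Our proof does not need to know what the best list looks like. It takes two lists and moves entries of the second into the first, one at a time. Comparing solutions through single swaps is an established idea. The closest use we know is by Stan et al. [5], who obtain the ratio $\frac12(1-e^{-2})$ for general two-stage problems. Fixing the randomness in advance to obtain a covering argument is also standard, for example in [6]. What we add is to draw *one random number per slot*. An improving swap then never turns a hit into a miss, so nothing has to be paid for the entry it removes.

The contributions of this paper are the following:

- We show by a union bound that the advantage of any placement over the current one is at most the sum of the marginal gains of its elements (Lemma 1).
- From this lemma we recover the submodularity theorem and both approximation guarantees of [2], under the assumptions made there. These deductions are the classical ones of Nemhauser, Wolsey and Fisher [7], [8]. We write them out, so no proof below relies on a cited result.

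## II. Problem Setup

We use the model of [2], written in terms of sets and lists.

### A. Network and Caching Model

There are $K$ contents of equal size, $I$ users and $M$ caches. Each cache holds up to $C$ contents, where $1\le C\le K$, and each user is in range of a fixed set of caches.

A *copy* is a pair $z=(n,m)$, meaning content $n$ stored in cache $m$. A *placement* is any set $S$ of copies. It is *feasible* if it has at most $C$ copies in each cache. A content is *available* to a user under $S$ if $S$ contains a copy of it within her range. We write $S+z$ for $S\cup\{z\}$.

### B. Content Access Model

User $i$ requests content $k$ with probability $p_k^i$. She is then shown a *list* $L=(L_1,\dots,L_N)$, where $N\ge1$. Each of the $N$ slots holds a content or a blank, and no content is repeated. A list is *available* if all its contents are.

The user accepts content $n$ with probability $u^i_{kn}\in[0,1]$, independently of the others, and $u^i_{kk}=1$. For fixed $i$ and $k$, write $u(n)=u^i_{kn}$ and $u(\text{blank})=0$. The probability of a hit is

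$$h(L)=1-\prod_{j=1}^N\bigl(1-u(L_j)\bigr).\tag{1}$$

It does not depend on the order of the entries.

## III. Problem Formulation and Analysis

### A. Joint Optimization

**Optimization Problem 1** (Joint Caching and Recommendation). *Choose a feasible placement, and an available list for every user and request, to maximize the sum of the hit probabilities (1) weighted by $p_k^i$.*

This is Problem 2 of [2], and one user in range of one cache gives Problem 1 of [2]. The formulation there also allows unavailable contents to be recommended, but they contribute nothing. It also has the convention that a cached request is always recommended. This costs nothing, since a list containing the request has $h=1$.

For a given placement, the lists are chosen separately for each pair $(i,k)$. Define

$$f_{ik}(S)=\max\{h(L): L\text{ is available to } i \text{ under }S\},\qquad F(S)=\sum_{i,k}p_k^i\,f_{ik}(S).$$

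The joint optimum $\mathrm{OPT}$ is then the maximum of $F$ over feasible placements. For a set function $f$, denote the marginal gain of a copy by

$$\Delta f(S,z)=f(S+z)-f(S).$$

Adding a copy keeps every available list available, so $f_{ik}$ and $F$ are monotone. Also $F(\emptyset)=0$.

**Algorithm 1** (Greedy, from [2]).

1. Start from $S=\emptyset$.
2. While some cache has room, add a copy $z\notin S$ that maximizes $\Delta F(S,z)$ among those that fit. Break ties arbitrarily.
3. Return $S$, with a best available list for each user and request.

The product in (1) is least when its factors are the smallest available, so a best list is found by sorting. The algorithm evaluates $F$ at most $O(KM^2C)$ times and thus runs in polynomial time. Sorting plays no part in the proofs.

### B. The Union Bound and the Single-Cache Guarantee

**Lemma 1.** *Let $f$ be $F$ or any $f_{ik}$. For all placements $S$ and $T$,*

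$$f(T)-f(S)\le\sum_{z\in T}\Delta f(S,z).\tag{2}$$

*Proof.* Nonnegative weighted sums preserve (2), so we may take $f=f_{ik}$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,1]$. Say that a list $L$ *hits* if $\xi_j<u(L_j)$ for some slot $j$, and *misses* otherwise. By (1), it hits with probability $h(L)$.

Let $A$ and $B$ be best lists under $S$ and $T$, respectively. Reorder $B$ so that each content common to the two lists has the same slot in both. Let $J=\{j: u(B_j)>u(A_j)\}$.

For $j\in J$, the entry $B_j$ is a content, and it does not occur in $A$, since otherwise $A_j=B_j$. Choose a copy $z_j\in T$ of it within the user's range. These copies are distinct because $B$ repeats no content. Writing $B_j$ into slot $j$ of $A$ gives a list $A^j$ that is available under $S+z_j$.

If $A$ hits, then every $A^j$ hits. If $B$ hits and $A$ misses, then $u(A_j)\le\xi_j<u(B_j)$ for some $j$, so $j\in J$ and $A^j$ hits. Therefore

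$$
\begin{aligned}
f(T)-f(S)&\le \Pr[B\text{ hits},\ A\text{ misses}]\\
&\le\sum_{j\in J}\Pr[A^j\text{ hits},\ A\text{ misses}]\\
&=\sum_{j\in J}\bigl(h(A^j)-h(A)\bigr)\le\sum_{j\in J}\Delta f(S,z_j).
\end{aligned}
$$

The remaining terms on the right of (2) are nonnegative. □

Submodularity is a special case of the lemma.

**Theorem 1** (Submodularity). *For any number of users and caches, $F$ and all the $f_{ik}$ are monotone and submodular.*

*Proof.* Monotonicity was noted above. Copies already in $S$ have zero gain, so (2) with $T=S+z+z'$ gives

$$f(S+z+z')-f(S)\le\Delta f(S,z)+\Delta f(S,z').$$

This rearranges to $\Delta f(S+z',z)\le\Delta f(S,z)$. Thus the gain of $z$ never increases as copies are added. □

The single-cache guarantee follows from Lemma 1 alone.

**Theorem 2** (Single Cache). *For $M=1$, the placement $G$ returned by Algorithm 1 satisfies*

$$F(G)\ge\Bigl(1-\bigl(1-\tfrac1C\bigr)^C\Bigr)\mathrm{OPT}.$$

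*If some user is in range of the cache, then $F(G)>(1-1/e)\,\mathrm{OPT}$.*

*Proof.* Let $T$ be an optimal placement and $S$ the current one. Since $|T|\le C$, Lemma 1 shows that the next greedy step gains at least $(\mathrm{OPT}-F(S))/C$. The gap $\mathrm{OPT}-F(S)$ starts at $\mathrm{OPT}$, so after $C$ steps it is at most $(1-1/C)^C\,\mathrm{OPT}$.

For the strict inequality, note that $(1-1/C)^C<1/e$. If user $i$ is in range, caching and recommending her most popular content gives $\mathrm{OPT}\ge\max_k p_k^i>0$. □

### C. Multiple Users and Caches

Lemma 1 and Theorem 1 already cover networks of overlapping caches. Only the accounting of the greedy steps changes.

**Corollary 3** (Cache Network). *For any number of users and caches, the placement $G$ returned by Algorithm 1 satisfies $F(G)\ge\frac12\mathrm{OPT}$.*

*Proof.* See Appendix A. □

Theorem 1 contains Theorem 1 and Corollaries 2 and 4 of [2]. Theorem 2 contains Theorem 3 of [2], including its strict inequality. Corollary 3 is the network guarantee stated in Section III-C of [2].

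## IV. Comparison with Other Proofs

We compare Lemma 1 with the two shortest alternatives we know. The first is a condensed form of the proof in [2], and the second is assembled from standard facts.

**No order statistics are needed.** For one cache, let $u^{(j)}$ be the $j$-th largest acceptance probability among the cached contents, padded with zeros. The argument of [2] derives the formula

$$\max\{u(n)-u^{(N)},0\}\prod_{j<N}\bigl(1-u^{(j)}\bigr)$$

for the gain of a new content $n$. Its case analysis can be shortened by observing that each order statistic is nondecreasing as the cache grows. Even so, this route derives the formula, compares it for nested caches, extends the conclusion to duplicate copies in a network, and finally telescopes to reach (2). Lemma 1 proves (2) directly and uses none of these four steps.

**No closure properties or limits are needed.** One can also write $f_{ik}=1-e^{-w}$, where $w$ is the sum of the $N$ largest available weights $-\log(1-u(n))$. This route needs the submodularity of a top-$N$ sum, for which [9, Lemma F.1] gives a short order-statistic proof. It then needs the rule that a nondecreasing concave function of a monotone submodular function is submodular [10]. It must also handle the infinite weight caused by $u^i_{kk}=1$, and the network and telescoping steps remain. In Lemma 1, probabilities equal to 0 or 1, ties and short lists need no separate treatment.

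**The product form is not the reason for the result.** The proof of Lemma 1 never manipulates (1). Once $h(L)$ is read as the probability that $L$ hits, the proof needs only that reordering a list preserves $h$. The lemma and the approximation ratios therefore also hold when $h$ is defined by any exchangeable vector $(\xi_1,\dots,\xi_N)$ with uniform marginals, provided the algorithm evaluates $F$ exactly. This allows the user's reactions to different slots to be correlated.

## V. Conclusion

When the randomness belongs to the slots, any outcome in which another list hits and the current one misses is recovered by a single improving swap. A union bound over these swaps gives the submodularity theorem of [2], and the classical greedy accounting gives its two approximation guarantees.

## Appendix A
### Proof of Corollary 3

We follow the argument of [8]. Algorithm 1 makes exactly $C$ insertions into each cache $m$. Let $W_m$ be their total gain, so that $\sum_m W_m=F(G)$.

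A copy $z=(n,m)\notin G$ was a candidate at each of these insertions. By the greedy rule and Theorem 1, each of them gained at least $\Delta F(G,z)$. Hence $\Delta F(G,z)\le W_m/C$. The same bound holds for $z=(n,m)\in G$, whose gain is zero.

An optimal placement $T$ has at most $C$ copies in each cache, so Lemma 1 gives

$$\mathrm{OPT}-F(G)\le\sum_{z\in T}\Delta F(G,z)\le\sum_m W_m=F(G).\qquad\square$$
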